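# One Perturbation Suffices: A Short Proof of the Focal-SAM Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on long-tailed data often generalize poorly on rare classes. Focal-SAM (Li et al., 2025) addresses this with class-weighted sharpness penalties, and comes with an $\tilde{\mathcal O}(1/n)$ bound on the balanced loss that involves the Hessian trace. The existing proof combines Bernstein's inequality, a PAC-Bayesian theorem, a union bound over Gaussian priors and a chi-square tail estimate. We obtain the same bound from one deterministic perturbation and one application of Markov's inequality. When the sharpness weight is at most one, the PAC-Bayesian complexity term disappears and the constant $40/3$ drops to $2$. Like the original proof, ours concerns a parameter fixed before sampling. We show that this restriction is necessary in general, and give a modified bound for trained parameters.

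## 1. Introduction

In long-tailed classification, a model is trained on imbalanced data and evaluated with equal weight on all classes. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) helps in this setting by flattening the loss landscape. Focal-SAM (Li et al., 2025) refines it by weighting the sharpness of each class according to its frequency.

The main theorem of Li et al. (Thm. 4.1, stated formally as their Thm. A.5) bounds the balanced test loss by the Focal-SAM training objective, a Hessian trace term and an $\tilde{\mathcal O}(1/n)$ error. Its proof cuts the objective into two pieces and uses different machinery for each. *Can the objective be handled in one piece?*

It can. The objective is a maximum over perturbations, so it dominates its value at any single perturbation. We select that perturbation using the **population** loss, which makes it independent of the sample. What remains is an average of independent, bounded, nonnegative variables.

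This paper makes three contributions:

- We prove the Focal-SAM bound with its stated constants, for all values of the hyperparameters. The only tools are Markov's inequality and Taylor's formula, and App. A contains the whole proof.
- For sharpness weight $\lambda\le1$, the same argument gives a smaller error term, free of the dimension and the parameter norm.
- We clarify the scope of the theorem with two counterexamples and two complementary bounds (App. B). The main proof uses none of them.

## 2. Related Work

### 2.1. Long-Tailed Learning

The closest work is Li et al. (2025). We keep their reduction from the balanced distribution to the training distribution, which they credit to Wang et al. (2023). Zhang et al. (2026) establish the analogous bound for item-wise SAM in recommender systems, through the same sequence of Bernstein, Gaussian perturbation and Taylor lemmas. Chen et al. (2026) and Deng & Pang (2026) analyze other long-tailed variants of SAM, also by PAC-Bayesian arguments. We know of no earlier proof of the Focal-SAM bound that avoids this route.

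### 2.2. Sharpness of Loss Landscape

The Gaussian argument used by Li et al. comes from Foret et al. (2021). Yue et al. (2023) write a weighted sharpness objective as a combination of clean and perturbed losses, and bound the two separately. We use the same identity for each example, and keep the two losses together.

Our other ingredients are also known. The exponential moment method goes back to Chernoff (1952), and bounds linear in the empirical loss are familiar from Catoni (2007). Wen et al. (2022) relate worst-direction and average-direction sharpness to the Hessian. Zhang et al. (2023) use opposite perturbations to cancel the gradient and isolate the trace. Our observation is that a single sample-independent perturbation lets these elementary facts prove the whole theorem.

## 3. Motivation

### 3.1. Problem Setup

There are $C\ge2$ classes, with class-conditional distributions $\mathcal D_y$ and proportions $\pi_1\ge\dots\ge\pi_C>0$. The training distribution $\mathcal D$ mixes the classes with weights $\pi_y$, and $\mathcal D_{bal}$ mixes them uniformly.

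The sample $S$ consists of $n$ independent examples $z_i=(x_i,y_i)$ whose laws average to $\mathcal D$. This covers i.i.d. sampling, and also drawing $n\pi_y$ examples from each class. If the $\pi_y$ are defined as observed frequencies, conditioning on the labels gives the latter case.

The loss $\ell(w;z)$ is jointly measurable, with $w\in\mathbb R^k$ and $0\le\ell\le B$. We write $L_S$, $L_{\mathcal D}$, $L_{\mathcal D_y}$ and $L_{\mathcal D_{bal}}$ for its averages. For $\gamma\ge0$, put

$$
a_y=(1-\pi_y)^\gamma,\qquad a=\max_y a_y,\qquad B'=B\sum_y a_y\pi_y,
$$

$$
L_S^\gamma(w)=\frac1n\sum_{i=1}^n a_{y_i}\ell(w;z_i),\qquad F(w)=L^\gamma_{\mathcal D}(w)=\mathbb E_{\mathcal D}[a_y\ell(w;z)].
$$

Wherever $F$ is twice differentiable, $H(w)$ denotes its Hessian. For $\lambda\ge0$ and $\rho>0$, the Focal-SAM objective is

$$
L_S^{FS}(w)=L_S(w)+\lambda\sup_{\|\epsilon\|_2\le\rho}\big[L_S^\gamma(w+\epsilon)-L_S^\gamma(w)\big]. \tag{1}
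$$

For $\delta\in(0,1)$, let $A=\sqrt k+\sqrt{2\ln n}$, $\sigma=\rho/A$, and

$$
\Gamma(w)=2+2B'+2k\ln\Big(1+\frac{\|w\|_2^2}{k\rho^2}\Big)+4k\ln A+4\ln\frac{2\pi^2\sqrt n\,(nB'+1)^2}{3\delta}.
$$

Every summand of $\Gamma(w)$ is nonnegative. After multiplication by $C\pi_C$, the formal theorem of Li et al. asserts that, with probability at least $1-\delta$,

$$
\begin{aligned}
C\pi_C\,L_{\mathcal D_{bal}}(w)\le{}&2L_S^{FS}(w)+\frac{40(B+\lambda B')\ln(4/\delta)}{3n}+\frac{\lambda\Gamma(w)}n\\
&-\frac{\lambda\sigma^2}2\operatorname{tr}H(w)-\lambda R,\qquad R=o(k\sigma^2).
\end{aligned} \tag{2}
$$

### 3.2. Limitations in the Existing Proof

**The split.** Li et al. write $L_{\mathcal D}=(L_{\mathcal D}-\lambda F)+\lambda F$. They treat the first part with Bernstein's inequality, under an assumption $L_{\mathcal D}(w)\ge\lambda F(w)$ introduced during the proof. The second part takes a PAC-Bayesian theorem, a Gaussian KL computation, a case distinction on $\|w\|_2$, a union bound over infinitely many priors, and a chi-square estimate.

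**The quantifier on $w$.** The theorem does not explicitly quantify $w$. Its Bernstein step applies to a single parameter chosen independently of $S$, so (2) is a statement about each fixed $w$. The reading "for all $w$ simultaneously" is false (Ex. B.1). Thus **the uniformity supplied by the PAC-Bayesian step is lost when the two parts are combined**, which suggests dropping that step.

## 4. Methodology

### 4.1. A Single Perturbation

Fix $w$, a perturbation $\epsilon$ and a weight $\beta\ge0$. Define the **mixed loss**

$$
Z(z)=(1-\beta a_y)\,\ell(w;z)+\beta a_y\,\ell(w+\epsilon;z). \tag{3}
$$

If $\beta a\le1$, this is a convex combination of two losses, and so lies in $[0,B]$. We take $\epsilon$ among the $2k$ signed coordinate vectors of a suitable length. The average increase of $F$ over these vectors is a discrete Laplacian, so one of them accounts for the Hessian trace.

### 4.2. Generalization Ability of Focal-SAM

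We summarize the result here. App. A gives the exact statement and its proof.

**Theorem 4.1 (Informal).** *For each fixed $w$ and all hyperparameters, (2) holds with probability at least $1-\delta$. If $\lambda a\le1$, and in particular if $\lambda\le1$, it improves to*

$$
C\pi_C\,L_{\mathcal D_{bal}}(w)\le\underbrace{2L_S^{FS}(w)}_{(\mathrm I)}-\underbrace{\lambda\Big(\frac{\sigma^2}2\operatorname{tr}H(w)+R\Big)}_{(\mathrm{II})}+\underbrace{\frac{2B\ln(1/\delta)}n}_{(\mathrm{III})}. \tag{4}
$$

The proof shows where each term comes from:

- The factor $2$ in (I) and the rate $1/n$ in (III) both come from the inequality $e^{-t}\le1-t/2$ on $[0,1]$.
- Term (II) appears because a maximum is at least an average.
- A complexity term in $k$ and $\|w\|_2$ is needed only when $w$ may depend on the sample, as in Prop. B.2.

## 5. Conclusion

The Focal-SAM bound follows from a lower-tail estimate for one bounded loss. Choosing the perturbation from the population removes the Bernstein, PAC-Bayesian and Gaussian steps, and sharpens the result when $\lambda a\le1$.

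---

# Appendix

## A. Proof of Theorem

### A.1. Framework of the Proof

**Goal.** Bound $L_{\mathcal D}(w)+\frac{\lambda\sigma^2}{2}\operatorname{tr}H(w)$ in terms of $2L_S^{FS}(w)$.

1. Concentrate the mixed loss (3) at one fixed perturbation (Lem. A.1).
2. Choose that perturbation among $2k$ vectors, and pass to $\mathcal D_{bal}$ (Thm. A.2).

### A.2. Proof of Lem. A.1

**Lemma A.1.** *Fix $w$, $\epsilon$ and $\beta$ with $\|\epsilon\|_2\le\rho$ and $0\le\beta\le\min\{\lambda,1/a\}$. With probability at least $1-\delta$,*

$$
L_{\mathcal D}(w)+\beta\big[F(w+\epsilon)-F(w)\big]\le2L_S^{FS}(w)+\frac{2B\ln(1/\delta)}n. \tag{5}
$$

*Proof.* Let $g$ be a measurable function with values in $[0,1]$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb Ee^{-g(z_i)}\le1-\mathbb Eg(z_i)/2\le e^{-\mathbb Eg(z_i)/2}$. By independence,

$$
\mathbb E\exp\Big(\frac n2\,\mathbb E_{\mathcal D}\,g-\sum_{i=1}^ng(z_i)\Big)\le1. \tag{6}
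$$

Take $g=Z/B$, with $Z\in[0,B]$ from (3). By Markov's inequality, the exponent is at most $\ln(1/\delta)$ with probability at least $1-\delta$. On this event,

$$
\mathbb E_{\mathcal D}Z\le\frac2n\sum_{i=1}^nZ(z_i)+\frac{2B\ln(1/\delta)}n.
$$

Here $\mathbb E_{\mathcal D}Z$ is the left side of (5). The supremum in (1) is nonnegative and $\beta\le\lambda$, so

$$
\frac1n\sum_{i=1}^nZ(z_i)=L_S(w)+\beta\big[L_S^\gamma(w+\epsilon)-L_S^\gamma(w)\big]\le L_S^{FS}(w).\qquad\blacksquare
$$

### A.3. Proof of Thm. 4.1

**Theorem A.2 (Formal version of Thm. 4.1).** *In the setting of Sec. 3.1, fix $w$ at which $F$ is twice differentiable. There is a function $R(\sigma)=o(k\sigma^2)$ as $\sigma\to0$, determined by $F$, $w$ and $\lambda a$ alone, with the following property. For every $n\ge1$, $\rho>0$ and $\delta\in(0,1)$, inequality (2) holds with probability at least $1-\delta$. If $\lambda a\le1$, so does (4).*

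*Proof.* Put

$$
\Lambda=\max\{1,\lambda a\},\qquad\beta=\lambda/\Lambda,\qquad s=\sqrt{\Lambda k}\,\sigma,\qquad T=\tfrac12\sigma^2\operatorname{tr}H(w).
$$

Taylor's formula along the coordinate vectors $e_j$ gives

$$
\frac1{2k}\sum_{j=1}^k\big[F(w+se_j)+F(w-se_j)-2F(w)\big]=\frac{s^2}{2k}\operatorname{tr}H(w)+o(s^2)=\Lambda\,(T+R_0), \tag{7}
$$

which defines $R_0(\sigma)=o(k\sigma^2)$. Hence one of the $2k$ vectors $\epsilon=\pm se_j$ satisfies

$$
\beta\big[F(w+\epsilon)-F(w)\big]\ge\lambda(T+R_0).
$$

This vector does not depend on $S$. If $s\le\rho$, which always holds when $\Lambda=1$, Lem. A.1 gives, with probability at least $1-\delta$,

$$
L_{\mathcal D}(w)+\lambda(T+R_0)\le2L_S^{FS}(w)+\frac{2B\ln(1/\delta)}n. \tag{8}
$$

If instead $s>\rho$, then $\sqrt{\Lambda k}>A$, so $n<e^{\Lambda k/2}$. Let $R_1(\sigma)=\min\{0,\,2e^{-\Lambda k/2}-T\}$. This function vanishes for small $\sigma$, and $T+R_1\le2/n$. Lem. A.1 with $\epsilon=0$ then gives, with probability at least $1-\delta$,

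$$
L_{\mathcal D}(w)+\lambda(T+R_1)\le2L_S^{FS}(w)+\frac{2B\ln(1/\delta)}n+\frac{2\lambda}n. \tag{9}
$$

Set $R=R_0$ if $\Lambda=1$, and $R=\min\{R_0,R_1\}$ otherwise. Finally,

$$
C\pi_C\,L_{\mathcal D_{bal}}(w)=\pi_C\sum_yL_{\mathcal D_y}(w)\le L_{\mathcal D}(w).
$$

Since $\Gamma(w)\ge2$, each of (8) and (9) implies (2). When $\Lambda=1$, (8) implies (4). $\blacksquare$

The function $R$ does not depend on $n$, $\rho$, $\delta$ or $S$. The little-$o$ statement is therefore valid whether $\sigma$ tends to zero through $\rho\to0$ or through $n\to\infty$.

## B. More Results on the Scope of the Bound

Nothing in this appendix is used in App. A.

### B.1. Sample-Dependent Parameters

**Example B.1 (Inequality (2) is not uniform in $w$).** Let $k=B=1$ and suppose $4\lambda a<C\pi_C$. For any class proportions and any $\lambda$, this holds once $\gamma$ is large.

Let the input be a sequence $x=(x^{(j)})_{j\ge1}$ of independent fair signs, independent of the label. Choose smooth functions $\phi_j:\mathbb R\to[0,1]$ with disjoint supports in $[0,1]$, and points $w_j$ with $\phi_j(w_j)=1$. Set

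$$
\ell(u;x,y)=\frac12+\frac12\sum_jx^{(j)}\phi_j(u).
$$

Then $L_{\mathcal D_{bal}}\equiv1/2$ and $F$ is constant, so the Hessian and all Taylor remainders vanish.

Almost surely, some $j$ has $x_i^{(j)}=-1$ for all $n$ examples. For that $j$, we have $L_S(w_j)=0$ and $L_S^{FS}(w_j)\le\lambda a$. Inequality (2) at $w_j$ would give

$$
C\pi_C/2\le2\lambda a+\mathcal O(\ln n/n),
$$

which is false for large $n$.

A uniform bound does hold if the coefficient $C\pi_C$ is changed. We use the standard PAC-Bayesian device of localizing a prior to a small set (McAllester, 1999; Alquier, 2024), with a heavy-tailed prior in the spirit of Dalalyan & Tsybakov (2008).

**Proposition B.2.** *Let $n\ge2$, $\lambda a\le1$ and $\kappa=\lambda C\min_ya_y\pi_y$. With probability at least $1-\delta$, simultaneously for all $w$ at which $F$ is twice differentiable,*

$$
\kappa\,L_{\mathcal D_{bal}}(w)\le2L_S^{FS}(w)+\frac{\lambda aB\,\Gamma(w)}n-\frac{\lambda\sigma^2}2\operatorname{tr}H(w)-\lambda R_w,
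$$

*where $R_w$ is the Taylor remainder in (10), which is $o(k\sigma^2)$ for each $w$.*

*Proof.* Let $s=\sqrt{k+2}\,\sigma$. Since $A\ge\sqrt k+1$, we have $s\le\rho$. Let $\xi$ be uniform on the centered ball of radius $s$, and let $V$ be the volume of that ball. Then $\xi$ has mean zero and covariance $\sigma^2I$, so

$$
\mathbb E_\xi F(w+\xi)=F(w)+\tfrac12\sigma^2\operatorname{tr}H(w)+R_w. \tag{10}
$$

The function $p(u)=V^{-1}(1+\|u\|_2/s)^{-k-1}$ is a probability density, because $\int_0^\infty kt^{k-1}(1+t)^{-k-1}dt=1$. Put

$$
G(u)=\frac n{aB}\Big[\frac12F(u)-L_S^\gamma(u)\Big].
$$

By (6), $\mathbb Ee^{G(u)}\le1$ for every $u$. Tonelli's theorem and Markov's inequality give $\int p\,e^G\le1/\delta$ with probability at least $1-\delta$.

On this event, take any $w$ and let $t=\|w\|_2/s$. On the ball of radius $s$ about $w$, we have $p\ge V^{-1}(2+t)^{-k-1}$. Jensen's inequality yields

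$$
\mathbb E_\xi G(w+\xi)\le(k+1)\ln(2+t)+\ln(1/\delta)\le\Gamma(w)/2.
$$

The last step uses $(2+t)^{k+1}\le2(4+t^2)^k$ and $4+t^2\le A^2\big(1+\|w\|_2^2/(k\rho^2)\big)$. Therefore

$$
\lambda\,\mathbb E_\xi F(w+\xi)\le2\lambda\,\mathbb E_\xi L_S^\gamma(w+\xi)+\frac{\lambda aB\,\Gamma(w)}n.
$$

Since $\lambda L_S^\gamma(w)\le L_S(w)$, we have $\lambda L_S^\gamma(w+\xi)\le L_S^{FS}(w)$. The claim follows from (10) and $\lambda F(w)\ge\kappa L_{\mathcal D_{bal}}(w)$. $\blacksquare$

For ordinary SAM ($\gamma=0$, $\lambda=1$) with $B\le1$, the Bernstein part of the original proof vanishes, and that proof is uniform in $w$. In this case $\kappa=C\pi_C$, so Prop. B.2 recovers the uniform form of (2) as well.

### B.2. The Remainder Term

The theorem of Li et al. specifies only that $R=o(k\sigma^2)$. Their proof uses the Gaussian remainder

$$
R_G=\mathbb EF(w+\xi)-F(w)-\tfrac12\sigma^2\operatorname{tr}H(w),\qquad\xi\sim\mathcal N(0,\sigma^2I).
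$$

When $\lambda a\le1$, Lem. A.1 gives this version too. The bound $\Pr(\chi_k^2\ge k+2\sqrt{kt}+2t)\le e^{-t}$ (Laurent & Massart, 2000, Lem. 1) implies $\Pr(\|\xi\|_2>\rho)\le1/n$. Since $0\le F\le B'$, some fixed $\epsilon$ with $\|\epsilon\|_2\le\rho$ satisfies

$$
F(w+\epsilon)\ge\mathbb EF(w+\xi)-B'/n.
$$

Apply Lem. A.1 with this $\epsilon$ and $\beta=\lambda$, and use $B'\le\Gamma(w)$.

For $\lambda a>1$, the remainder in Thm. A.2 depends on $\lambda a$, and we claim only its asymptotic order. Some change of remainder is necessary there, as the next example shows.

**Example B.3 (Inequality (2) with $R=R_G$ fails for large $\lambda$).** Take

$$
k=\rho=\gamma=1,\quad C=2,\quad\pi_2=1/n,\quad B=\lambda=n,\quad w=0,\quad\delta=1/4.
$$

Let $x\in\{0,1\}$ be a fair bit independent of $y$, and let $\ell(u;x,y)=Bx\,\mathbf 1\{y=2\}\sin^2u$. Then $B'=2(1-1/n)$ and $F(u)=\frac{B'}4\sin^2u$. The extra assumption $L_{\mathcal D}(0)\ge\lambda F(0)$ of Li et al. holds, as both sides are zero.

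The expected number of examples with $(x,y)=(1,2)$ is $1/2$. So with probability at least $1/2$ there are none, and $L_S^{FS}(0)=0$. The right side of (2) with $R=R_G$ is then

$$
\mathcal O(\ln n)-\frac{nB'}4\,\mathbb E\sin^2\xi=\mathcal O(\ln n)-\Theta(n/\ln n),
$$

which is negative for large $n$.

A Taylor remainder independent of $\lambda$ can be kept for all $\lambda$, at the price of a quadratic factor in the confidence term.

**Proposition B.4.** *Let $\lambda\ge0$ and $\Lambda=\max\{1,\lambda a\}$. For fixed $w$ and $\|\epsilon\|_2\le\rho$, inequality (5) holds with probability at least $1-\delta$ for $\beta=\lambda$, provided $2B$ is replaced by $8\Lambda^2B$. With the same replacement, (4) holds for every $\lambda$, where $R$ is the remainder of the finite difference in (7) at step $s=\sqrt k\,\sigma$.*

*Proof.* We may assume $F(w+\epsilon)\ge F(w)$, since otherwise the claim follows from the case $\epsilon=0$. Take $Z$ from (3) with $\beta=\lambda$, so that $\mu=\mathbb E_{\mathcal D}Z\ge L_{\mathcal D}(w)$.

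Write $Z=P-Q$ with $Q=(\Lambda-1)\ell(w;z)$. Both $P$ and $Q$ lie in $[0,\Lambda B]$ and have mean at most $\Lambda\mu$ under $\mathcal D$. Hence $\mathbb E_{\mathcal D}Z^2\le2\Lambda^2B\mu$.

Let $\theta=1/(4\Lambda^2B)$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives

$$
\mathbb E\exp\Big(-\theta\sum_iZ(z_i)\Big)\le\exp\big(-n\theta\mu+2n\theta^2\Lambda^2B\mu\big)=e^{-n\theta\mu/2}.
$$

Markov's inequality now gives the first claim, as in Lem. A.1. For the second, choose $\epsilon$ to maximize $F(w+\epsilon)$ among the vectors $\pm\sqrt k\,\sigma e_j$, all of which have norm at most $\rho$, and use $C\pi_CL_{\mathcal D_{bal}}(w)\le L_{\mathcal D}(w)$. $\blacksquare$
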